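# Minimum Spanning Trees Are Not Singularly Optimal in the CONGEST KT₁ Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synchronous CONGEST KT₁ model, nodes initially know the IDs of their neighbors. A minimum spanning tree (MST) of an $n$-node network of diameter $D$ can then be computed with $\tilde O(n)$ messages, and it can be computed in $\tilde O(D+\sqrt n)$ rounds. Both bounds are optimal up to polylogarithmic factors, and it has been open whether one algorithm can attain both.

We show that none can. Every $\tilde O(D+\sqrt n)$-round MST algorithm sends $\tilde\Omega(n^{1+1/22})$ messages on some network of diameter at most $\lceil\sqrt n\rceil$. This holds for arbitrary randomized algorithms with error at most $1/4$, even with shared randomness and IDs $1,\dots,n$.

More generally, let $D\ge 20\lceil\log_2 n\rceil$ and let the IDs come from $\{1,\dots,n^2\}$. If spanning tree construction or broadcast is solved on all networks of diameter at most $D$ within $\tau\ge D$ rounds and with $M\ge n$ messages, then $(\tau/D)^{34}(M/n)^{11}=\tilde\Omega(n/D)$. The proof constructs a network in which an algorithm with few messages cannot detect a long-range edge, even in polynomially many rounds.

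## 1 Introduction

A distributed algorithm is *singularly optimal* if its running time and its number of messages are both optimal up to polylogarithmic factors. When nodes know nothing about their neighbors initially, MST has such algorithms. They take $\tilde O(D+\sqrt n)$ rounds and send $\tilde O(|E|)$ messages [PRS17, Elk17].

Under the KT₁ assumption, far fewer messages suffice. King, Kutten, and Thorup [KKT15] construct an MST with $\tilde O(n)$ messages in $\tilde O(n)$ rounds. The $\tilde\Omega(D+\sqrt n)$ time lower bound [DHK+12] still applies, so a singularly optimal algorithm would have to combine $\tilde O(n)$ messages with $\tilde O(D+\sqrt n)$ rounds.

Several algorithms come closer to this goal. Ghaffari and Kuhn [GK18] and Gmyr and Pandurangan [GP18] achieve optimal time with $\tilde O(n^{3/2})$ messages. The latter work gives a trade-off of $\tilde O(D+n^{1-\delta})$ rounds and $\tilde O(n^{1+\delta})$ messages for $\delta\le 1/2$. Recently, Izumi, Kitamura, and Masuzawa [IKM26] achieved optimal time with $\tilde O(n^{4/3})$ messages when $D=O(n^{1/3})$.

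Whether any trade-off is necessary was asked in [GP18]. The question is Open Problem 1 in Robinson's paper on local information cost [Rob21], and it is listed as open in [DPRS24, IKM26]. The classical $\Omega(|E|)$ bound of [AGPV90] does not answer it. For IDs of $O(\log n)$ bits that bound covers only comparison-based algorithms, while the algorithms above hash IDs. We prove that a trade-off is necessary for all algorithms.

### 1.1 Our Results

**Theorem 1.** *Let $20\lceil\log_2 n\rceil\le D\le n$, $\tau\ge D$, and $M\ge n$. Consider a CONGEST KT₁ algorithm for spanning tree, MST, or broadcast. Suppose that, on every $n$-node network of diameter at most $D$ with IDs in $\{1,\dots,\max(n,\lceil n^2/D^2\rceil)\}$, it sends at most $M$ messages in expectation and finishes correctly within $\tau$ rounds with probability at least $3/4$. Then*
$$\Big(\frac{\tau}{D}\Big)^{34}\Big(\frac Mn\Big)^{11}=\tilde\Omega\Big(\frac nD\Big).$$

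Three consequences follow by substitution.

- **MST is not singularly optimal.** Taking $D=\lceil\sqrt n\rceil$ shows that $\tilde O(D+\sqrt n)$ rounds require $\tilde\Omega(n^{1+1/22})$ messages. This holds with IDs $1,\dots,n$, and even if any spanning tree is accepted as output.
- **The trade-off of [GP18] has the right form.** For fixed $0<\delta<1$, a running time of $\tilde O(D+n^{1-\delta})$ requires $\tilde\Omega(n^{1+\delta/11})$ messages.
- **Message-optimal algorithms are polynomially slower than the diameter.** With $\tilde O(n)$ messages, all three problems take $\tilde\Omega(D\,(n/D)^{1/34})$ rounds.

The obstacle behind Theorem 1 persists for any polynomial running time, which gives a second result.

**Theorem 2.** *Let $1\le\alpha\le n^{1/35}$. Consider CONGEST KT₁ algorithms with IDs in $\{1,\dots,n^2\}$ that run for $n^{O(1)}$ rounds and succeed with probability at least $3/4$.*

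1. *Approximating the distance between two given nodes within a factor $\alpha$ requires $\tilde\Omega(n^{12/11}/\alpha^{34/11})$ expected messages.*
2. *For constructing a spanner of stretch $\alpha$, the same bound holds for the expected number of messages plus spanner edges.*

Part 2 answers Open Problem 3 of [Rob21] in the negative for every fixed $t\ge12$ and $\epsilon<1/11-1/t$. That is, no polynomial-time algorithm builds a $(2t-1)$-spanner with $O(n^{1+1/t+\epsilon})$ edges using $\tilde O(n^{1+1/2t})$ bits.

We do not claim that the exponents are tight. For MST with $\tilde O(n)$ messages, Theorem 1 exceeds the known $\sqrt n$ time bound only for $D$ above $n^{16/33}$.

### 1.2 Technical Approach

We take $k$ layers of nodes, with $k$ even, and put random edges between consecutive layers. One more edge, the *shortcut*, joins the first layer to the last. We show that an algorithm with few messages behaves almost identically with and without the shortcut. A ring of such structures has small diameter, but the algorithm has to traverse most of them layer by layer.

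To see why the shortcut should be hidden, suppose that IDs could repeat. Place a node with ID $u$ in each odd layer and a node with ID $v$ in each even layer. Join these nodes in layers $(1,2),(3,4),\dots,(k-1,k)$. This is hard to notice, because there are many other edges between consecutive layers. Every node now has the same local input as if the pairs were $(2,3),\dots,(k-2,k-1)$ and $(k,1)$. Removing the edges between consecutive layers is again hard to notice, and only the shortcut remains.

IDs cannot repeat, however, and an algorithm could test for repetitions. We therefore carry out this argument on auxiliary probability distributions, in three steps.

1. **Pushing the change to a hub.** When a node gains a neighbor, a few nearby edges can be resampled so that only some *hub* nodes, two hops away, could behave differently. The hub nodes see neither $u$ nor $v$.
2. **Absorbing the change.** If the new edge joins consecutive layers, its effect on the hubs can be cancelled by resampling other edges of the same kind.
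3. **Decoupling the endpoints.** After conditioning on a small sample of the execution, the two endpoints affect the hubs almost independently. Each effect depends on the two IDs, but not on the layer of the other endpoint. These effects can be paired up in the two ways described above.

### 1.3 Why Not Two Parties, or Local Information Cost?

Two parties who split the nodes can exchange all layer numbers with $O(n\log n)$ bits, after which the owner of either endpoint recognizes the shortcut. A proof for this construction must therefore exploit the large number of parties.

The local information cost of [Rob21] does so. However, as that paper explains, it cannot exceed the total output size, which is $O(n\log n)$ bits for a spanning tree. We keep its idea that random IDs prevent a node from telling its important edges from the others. We then use this to compare entire executions.

### 1.4 Additional Related Work

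Singular optimality under KT₁ with unbounded messages is studied in [DPRS24], and gossip with small messages in [DMP26]. Two-party reductions give strong message lower bounds for exact graph optimization problems [DPP+24]. Lower bounds for one-round sketches, where each edge is also known to both endpoints, appear in [NY19, AKO20, RT26].

A thick cycle with hidden chords was proposed as a hard instance for linear sketches by Filtser, Kapralov, and Nouri [FKN21]. Assadi, Kapralov, and Yu [AKY23] proved such a bound for random Gaussian sketches. Our instance has the same large-scale shape, but the algorithms we consider are interactive and nonlinear.

Re-pairing edges is the crossing argument of [AGPV90], and arguments with repeated identities go back to [Ang80, FLM86]. The alternating chain parallels the chained Bell inequality [BC90]. Step 3 uses *pinning*, also called correlation rounding [Mon08, RT12], in a way related to its use for non-signalling distributions in [BH13].

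### 1.5 Roadmap

Section 2 fixes the model. Section 3 gives the construction and states the main technical result, Theorem 3, which Section 4 proves. Section 5 derives Theorems 1 and 2. Appendix A proves three general probabilistic lemmas.

## 2 Computing Model and Notation

The network is a connected graph whose $n$ nodes have distinct IDs from $\{1,\dots,n^2\}$. A node initially knows $n$, its own ID, the set of its neighbors' IDs, and the weights of its edges. All nodes start simultaneously. In each round, a node may send $O(\log n)$ bits to each neighbor. Local computation is unrestricted, and shared randomness is allowed.

For spanning trees and spanners, each node outputs its incident selected edges. For broadcast, every node must output a bit that is initially held by one source.

We write $\mathbf H$ and $\mathbf I$ for entropy and mutual information, in nats. Two laws are *$\eta$-close* if their total variation distance is at most $\eta$. For $x,x'\ge0$, let
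$$\operatorname{rel}(x,x')=\frac{|x-x'|}{\max(x,x')},\qquad \operatorname{rel}(0,0)=0 .$$
For positive arguments this equals $1-e^{-|\ln(x/x')|}$. It is a metric bounded by 1, and it satisfies $\operatorname{rel}(xy,x'y')\le\operatorname{rel}(x,x')+\operatorname{rel}(y,y')$.

## 3 A Lower Bound Construction

### 3.1 Blocks

Fix an even integer $k\ge4$ and an integer $m\ge2$, and set
$$d=m^3,\qquad q=m^4,\qquad N=m^8 .$$

A *block* has $k$ layers, indexed cyclically. Layer $i$ consists of a *hub* $Z_i$ of $Nd$ nodes and of $3N+1$ *cells*. There are $N$ left cells, $N$ right cells, $N$ spare cells, and one *test cell*.

A cell $c$ consists of two sets $X_c$ and $Y_c$ of $d$ nodes each. The first node of $X_c$ is its *port*. Every pair in $X_c\times Y_c$ and in $Y_c\times Z_i$ is an edge according to an independent fair bit. A layer has at most $8m^{11}$ nodes.

*Gap $i$* consists of $N$ *links*. Its $s$-th link is formed by the $s$-th right cell of layer $i$ and the $s$-th left cell of layer $i+1$. For $i<k$, the two ports of each link are joined according to an independent fair *link bit*. In gap $k$, all link bits are 0. The test cells of layers $i$ and $i+1$ form the additional *test link* of gap $i$.

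```
  Z_1      Z_2             Z_k      hubs
   |        |               |
   Y        Y               Y       cells
   |        |               |
   X ------ X ---- ... ---- X       links
   '------- shortcut -------'
```

The block is attached to an arbitrary *host* network with distinguished *anchors* $a_1,\dots,a_k$. Every node of layer $i$ is adjacent to $a_i$, and there are no other edges between block and host. Edges at block nodes have weight 1, and block nodes have no further input.

Block nodes receive independent uniform IDs from a set $\mathcal U$. Anchors have fixed IDs outside $\mathcal U$. The other host IDs are given by any fixed function of the *set* of block IDs, and are distinct from one another and from all block and anchor IDs. Collisions within the block are handled in Section 3.2.

We use the following distributions.

- Under $\mu$, no test link has its ports joined.
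- Under $\mu_i$, the ports of the test link of gap $i$ are additionally joined. For $i=k$, this edge is the *shortcut*.
- We set $\bar\mu_i=(\mu+\mu_i)/2$ for $i<k$, and $\bar\mu_k=\mu$.

### 3.2 Transcripts

Fix a deterministic algorithm that runs for $n^{O(1)}$ rounds, and an integer budget $B\ge m^{11}$. Order the message slots by round, sender ID, and receiver ID. Cut off the execution right after the $B$-th message that has an endpoint in the block, or at its end if there is no such message.

The *transcript* $\Pi$ lists all messages up to the cutoff, together with their slots. The *local transcript* $\Pi_z$ consists of the cutoff slot and the listed messages that node $z$ sends or receives. We write $\Pi_S=(\Pi_z)_{z\in S}$.

**Theorem 3.** *The joint laws of the IDs and $\Pi$ under $\mu$ and under $\mu_k$ are $O\big(k\sqrt{B\log n}\,/m^{6}\big)$-close.*

The hidden constant depends only on the constants in the bounds on rounds and message size.

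A set of neighbor IDs is *consistent* with $\Pi_z$ if it contains the senders of all listed incoming messages, and $z$, given this set and these messages, sends exactly the listed outgoing messages up to the cutoff. This depends only on the set, on the ID of $z$, and on $\Pi_z$. If two block IDs collide, we define all transcripts to be $\bot$ and declare every set consistent.

**Lemma 1.** *Fix the IDs. Let $\pi$ and $\pi'$ be transcripts that occur for some choices of the block's edges, and let $G$ be any choice of these edges.*

1. *If $\pi_S=\pi'_S$ and every node of $G$ outside $S$ is consistent with both $\pi$ and $\pi'$, then $\pi=\pi'$.*
2. *$G$ has transcript $\pi$ if and only if all its nodes are consistent with $\pi$.*

*Proof.* Both claims are trivial if IDs collide. For the first, suppose that $\pi$ and $\pi'$ agree before some slot. Then both have been cut off, or neither has. In the latter case, consider the sender of the slot. If it lies in $S$, the contents agree by assumption. Otherwise they are determined by its neighborhood in $G$ and by messages of earlier rounds, so they agree again.

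For the second claim, apply the first with $S=\emptyset$ and with $\pi'$ the transcript of $G$. ∎

A *symmetry* of one of our distributions is a permutation of the block's nodes that preserves layers and edge probabilities. The IDs are i.i.d., and the execution depends only on the ID-labeled network. Hence a symmetry preserves the joint law of IDs, edges, and local transcripts. We use two symmetries repeatedly:

- Under $\mu$, a test cell can be exchanged with any spare cell of its layer.
- Under $\bar\mu_i$, the test link of gap $i$ can be exchanged with any link of that gap.

**Lemma 2.** *There is a $\sigma=\Theta(Bm^{-11}\log n)$, with $\sigma\ge1$, such that the following holds under each $\bar\mu_i$. If a set $S$ of block nodes contains at most a fraction $\lambda\ge m^{-11}$ of every orbit of the symmetries, then $\mathbf H[\Pi_S]\le\lambda Nd\sigma$.*

*Proof.* Nodes in one orbit take part in equally many messages in expectation. So $\Pi_S$ lists at most $2\lambda B$ messages in expectation. The cutoff and each message can be encoded with $O(\log n)$ bits. The claim follows because $\lambda B\ge1$ and $Nd=m^{11}$. ∎

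Set $\varepsilon=\sqrt{\sigma/m}$. Theorem 3 asserts a distance of $O(k\varepsilon)$, so we may assume $\varepsilon\le1$. The parameters satisfy
$$\frac{m^2\sigma}{d}=\frac{d\sigma}{q}=\frac{qd\sigma}{N}=\varepsilon^2. \tag{1}$$

### 3.3 Probes

Lemma 3 below chooses integers $0\le m_i<m$ and $0\le w_i<d$ for each layer. Let $W_i$ consist of the first $w_i$ nodes of $Z_i$, and let $W=\bigcup_iW_i$. For a cell $c$ in layer $i$, let $T_c$ consist of the first $m_i$ nodes of $Y_c$.

The *probe* of $c$ consists of its port and $T_c$. The *free bits* of $c$ are the edge bits between the port and $T_c$, and between $T_c$ and $W_i$. Changing them affects only the neighborhoods of the probe and of $W_i$.

Let $u_i$ be the ID of the port of test cell $i$. Given the transcripts, we define two sets of settings of this cell's free bits.

- $K_i^0$ contains the settings that make all probe nodes consistent when the port is joined to no other port.
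- $K_i^1(v)$ contains the settings that do so when the port has one additional neighbor, with ID $v$.

**Lemma 3.** *The numbers $m_i$ and $w_i$ can be chosen so that, for all $i\ne j$,*
$$\mathbf E_\mu\big[\operatorname{rel}(|K_i^0|,|K_i^1(u_j)|)\big]=O(\varepsilon).$$

*Proof.* We work under $\mu$. Let $c$ be test cell $i$, and let $x$ be its port.

Consider a node $z$, a set $S$ of its potential neighbors, and an ID $v$. Start from the actual neighbor IDs of $z$, and delete $v$ (for $b=0$) or insert it (for $b=1$). Let $n_z^b(v)$ count the ways of then resetting the edges between $z$ and $S$ that are consistent with $\Pi_z$. Put
$$\beta_z(v)=\operatorname{rel}\big(n_z^0(v),n_z^1(v)\big).$$
We use $S=T_c$ for $z=x$, and $S=W_i$ for $z\in Y_c$. In both cases $\mathbf H[\Pi_z]\le\sigma$ by Lemma 2.

*The port.* Apply Lemma 8 to the bits between $x$ and the first $m$ nodes of $Y_c$, conditioning on all IDs and all other bits. This yields an $m_i<m$ such that $\mathbf E[\beta_x(\mathrm{id}(t))]=O(\varepsilon)$ for node number $m_i+1$ of $Y_c$. By symmetry, the bound holds for every $t\in Y_c\setminus T_c$.

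Let $\mathcal C$ consist of the ID and edge bits of $x$, the IDs of its neighbors, and the IDs of $T_c$. The function $\beta_x$ is determined by $(\mathcal C,\Pi_x)$. Write $\bar\beta$ for its average over $\mathcal U$.

With probability $1-e^{-\Omega(d)}$, at least $d/3$ nodes of $Y_c\setminus T_c$ are not adjacent to $x$. This event is determined by $\mathcal C$. Given $\mathcal C$, the IDs of the first $\lceil d/3\rceil$ such nodes are independent and uniform. The average of $\beta_x$ over them is at most $(3/d)\sum_{t\in Y_c\setminus T_c}\beta_x(\mathrm{id}(t))$. Lemma 9 therefore gives
$$\mathbf E[\bar\beta]=O\big(\varepsilon+\sqrt{\sigma/d}\big)+e^{-\Omega(d)}=O(\varepsilon).$$

The ports of the spare and test cells of layer $j$ also have independent uniform IDs given $\mathcal C$, and they are symmetric. Applying Lemma 9 again gives $\mathbf E[\beta_x(u_j)]=O(\varepsilon)$.

*The nodes of $Y_c$.* Apply Lemma 8 to the bits between a node $t\in Y_c$ and the first $d$ nodes of $Z_i$. Together with symmetry, this yields a $w_i<d$ such that
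$$\mathbf E[\beta_t(\mathrm{id}(z))]=O\big(\sqrt{\sigma/d}\big)\quad\text{for all }t\in Y_c\text{ and }z\in Z_i\setminus W_i .$$

Describe each potential neighbor of $t$ by the pair (ID, edge bit). These pairs are i.i.d. Condition on the ID of $t$, on the pairs of $W_i$, and on the *multiset* of pairs of $X_c\cup(Z_i\setminus W_i)$. Together with $\Pi_t$, this determines $\beta_t$.

The pairs of $X_c$ form a uniform sample without replacement from the multiset, and so do the pairs of $Z_i\setminus W_i$. Both samples have size at least $d$. By Lemma 9, the expected averages of $\beta_t$ over the two samples differ by $O(\sqrt{\sigma/d})$. All nodes of $X_c$ are symmetric under $\mu$, so by (1),
$$\mathbf E[\beta_t(u_i)]=O\big(\sqrt{\sigma/d}\big)=O(\varepsilon/m).$$

*Combining the bounds.* Once the edges between $x$ and $T_c$ are set, each $t\in T_c$ can choose its edges to $W_i$ separately. Let $p=\prod_{t\in T_c}\max_b n_t^b(u_i)$. Every setting of the port's free edges has between $p\prod_t(1-\beta_t(u_i))$ and $p$ extensions that make all of $T_c$ consistent. Hence
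$$\operatorname{rel}(|K_i^0|,|K_i^1(u_j)|)\le\beta_x(u_j)+2\sum_{t\in T_c}\beta_t(u_i).$$
If IDs collide, the left side is 0. Taking expectations completes the proof. ∎

## 4 The Shortcut Is Hidden

**High-level overview.** By Lemma 3, a probe can accommodate a new edge at its port by changing some edges to $W$. We define a function $F$ that counts the ways of restoring consistency at $W$ afterwards. An edge is hidden if this change nearly preserves $F$ (Lemma 4). This is the case between consecutive layers (Lemma 5). We then express the change as two independent steps, one for each endpoint (Lemmas 6 and 7), and chain these steps across the block.

### 4.1 Adding One Edge

The *environment* consists of the first $q$ links of each gap $i<k$. Its free bits are its link bits and the free bits of its cells.

The *view* $y_c$ of a cell $c$ in layer $i$ is the matrix of edge bits between $Y_c$ and $W_i$. Let $y$ be the tuple of views of all cells outside the environment, and let $y_i$ be the view of test cell $i$.

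Let $\mathcal E$ consist of:

- the IDs of all hub nodes and of all nodes in the sets $Y_c$;
- the remaining IDs and the non-free edge bits of the environment's cells;
- the local transcripts of $W$ and of the environment's probes.

For any value of $y$, let $F(y)$ be the number of settings of the environment's free bits that make $W$ and the environment's probes consistent. The function $F$ is determined by $\mathcal E$. In particular, evaluating it does not require the IDs of the test ports, because these ports are adjacent to none of the nodes concerned.

Fix a gap $i\in\{1,\dots,k\}$ and write $j=i+1$. Let $\chi$ be the bit of its test link, and let $\xi$ be the free bits of its two test cells. Let $\Gamma$ consist of $\Pi$, all IDs, and all edge bits other than $\chi$, $\xi$, and the environment's free bits. Then $\Gamma$ determines the sets
$$K^0=K_i^0\times K_j^0,\qquad K^1=K_i^1(u_j)\times K_j^1(u_i).$$

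We define two experiments, each producing a triple $(\Gamma,\xi^0,\xi^1)$.

- **Forward.** Sample from $\mu$, put $\xi^0=\xi$, and draw $\xi^1$ uniformly from $K^1$.
- **Backward.** Sample from $\mu_i$, put $\xi^1=\xi$, and draw $\xi^0$ uniformly from $K^0$.

The two cells are redrawn independently, and a cell whose factor is empty keeps its bits. Let $y^0$ and $y^1$ be the values of $y$ that correspond to $\xi^0$ and $\xi^1$. Define
$$\phi_i=\mathbf E_{\mathrm{forward}}\big[\operatorname{rel}(F(y^0),F(y^1))\big].$$

**Lemma 4.** *For every gap $i\le k$, the two experiments are $(\phi_i+O(\varepsilon))$-close.*

*Proof.* By Lemma 1, the probability of a value $(\gamma,\xi)$ is
$$c(\gamma)\,F(y)\,\mathbf 1[\xi\in K^b], \tag{2}$$
with $b=0$ under $\mu$ and $b=1$ under $\mu_i$. Here $c(\gamma)$ is the probability of a single assignment of IDs and edge bits. It is the same for both distributions, since the nodes not accounted for by $F$ and $K^b$ have neighborhoods fixed by $\gamma$.

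A triple with $\xi^0\in K^0$ and $\xi^1\in K^1$ therefore has forward probability $c(\gamma)F(y^0)/|K^1|$ and backward probability $c(\gamma)F(y^1)/|K^0|$. The total variation distance is the forward expectation of $(1-\text{backward}/\text{forward})_+$. This is at most
$$\mathbf E_{\mathrm{forward}}\big[\operatorname{rel}(F(y^0),F(y^1))+\operatorname{rel}(|K^0|,|K^1|)\big].$$
The bound also covers $K^1=\emptyset$, where the second term is 1. By Lemma 3, the second term has expectation $O(\varepsilon)$. ∎

**Lemma 5.** *For $i<k$, we have $\phi_i=O(\varepsilon)$.*

*Proof.* We work under $\bar\mu_i$. Fix everything in $\Gamma$ except $\Pi$. The remaining bits are uniform over a set $A$ of settings. For a possible transcript $\pi$, let $A_\pi$ contain the settings that make all nodes outside $W$ consistent with $\pi$. Let $A'_\pi\subseteq A_\pi$ contain those that have transcript $\pi$.

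By Lemma 1, the sets $A_\pi$ with a common value of $\pi_W$ are disjoint. Summing over these transcripts gives
$$\mathbf E\left[\frac{|A_\Pi|}{|A'_\Pi|}\ \middle|\ \Pi_W=\pi_W\right]=\sum_\pi\frac{|A_\pi|}{|A|\Pr[\pi_W]}\le\frac1{\Pr[\pi_W]} .$$
Apply Jensen's inequality and average over the fixed data. By Lemma 2,
$$\mathbf E\big[\ln(|A_\Pi|/|A'_\Pi|)\big]\le\mathbf H[\Pi_W]\le d\sigma. \tag{3}$$

Given $\Gamma$, the remaining bits are uniform on $A'_\Pi$. The logarithm in (3) is the relative entropy of this law from the uniform law on $A_\Pi$. The set $A_\Pi$ is a product, with one factor for each link of the environment and one for the test link. The last factor is $(\{0\}\times K^0)\cup(\{1\}\times K^1)$. Let $\nu$ be the uniform law on it.

Relative entropy from a product law is at least the sum of the relative entropies of the marginals. The test link is symmetric to the $q$ environment links of gap $i$, so its expected contribution is at most $d\sigma/q=\varepsilon^2$. Let $\theta$ be the total variation distance between $\nu$ and the law of $(\chi,\xi)$ given $\Gamma$. Pinsker's inequality gives $\mathbf E[\theta]\le\varepsilon$.

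By (2), this conditional law has density $F/\bar F$ with respect to $\nu$, where $\bar F=\mathbf E_\nu[F]$. Thus
$$\mathbf E_\nu[\operatorname{rel}(F,\bar F)]\le\mathbf E_\nu\big[|F/\bar F-1|\big]=2\theta ,$$
and under the conditional law the expectation is at most $3\theta$. Since $\mu\le2\bar\mu_i$, both $\theta$ and $\operatorname{rel}(F(y^0),\bar F)$ have expectation $O(\varepsilon)$ in the forward experiment.

By Lemma 3, we have $|K^1|\ge|K^0|/2$ except with probability $O(\varepsilon)$. In that case $\nu(\chi=1)\ge1/3$, so the average of $\operatorname{rel}(F(y^1),\bar F)$ over $\xi^1\in K^1$ is at most $6\theta$. The triangle inequality finishes the proof. ∎

This argument does not apply to gap $k$, which has no random link edges. We will bound $\phi_k$ through the other gaps.

### 4.2 Decoupling the Endpoints

The *record* of a cell $c$ in layer $i$ consists of the IDs of $X_c$, the bits in $X_c\times Y_c$ and $Y_c\times Z_i$, and the local transcripts of its probe. The record of a link consists of its link bit and the records of its two cells. Let $R_i$ be the record of test cell $i$.

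We form $2k$ *families*: the spare cells of each layer, and the links of each gap that lie outside the environment. Test cells and test links are not members. For each family, draw an independent uniform *counter* $r\in\{0,\dots,q-1\}$ and call its first $r$ members *pinned*.

Let $\Psi$ consist of $\mathcal E$, the counters, and the pinned records. For fixed counters, $\Psi$ consists of IDs and edge bits, which we call its *input part*, and of local transcripts. By Lemma 2 and (1), these transcripts have joint entropy at most
$$d\sigma+2qd\sigma\le3\varepsilon^2N. \tag{4}$$
Every family has at least $N/2$ unpinned members. Both statements remain true if a counter equals $q$.

**Lemma 6.** *Fix a gap $i\le k$, and let $j=i+1$ and $R=(\chi,R_i,R_j)$. Each of the following is $O(\varepsilon^2)$:*

- *(a) $\mathbf I[\chi,u_i,u_j:\Psi,y]$ under $\bar\mu_i$;*
- *(b) $\mathbf I[R_i:R_j\mid\Psi]$ under $\mu$;*
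- *(c) $\mathbf I[R:y\mid\Psi,y_i,y_j]$ under $\bar\mu_i$.*

*Proof.* The symmetries used below may reorder the entries of $\Psi$ and $y$. This does not affect information quantities.

(a) Fix the counters. For the test link and each unpinned member of the family of gap $i$, consider the triple formed by its link bit and its two port IDs. These triples are mutually independent. They are also independent of $y$ and of the input part of $\Psi$. By (4), their mutual informations with $(\Psi,y)$ sum to at most $3\varepsilon^2N$. There are at least $N/2$ terms, and they are equal by symmetry.

(b) Fix all counters except the counter $r$ of the spare cells of layer $i$. Write $\Psi_r$ for the resulting value of $\Psi$. Exchanging test cell $i$ with spare cell $r+1$ shows that
$$\sum_{r<q}\mathbf I[R_i:R_j\mid\Psi_r]=\sum_{r<q}\mathbf I[\Psi_{r+1}:R_j\mid\Psi_r]\le\mathbf I[\Psi_q:R_j].$$
The transcripts in $R_j$ have entropy at most $m\sigma$ by Lemma 2. The rest of $R_j$ has mutual information $O(\varepsilon^2)$ with $\Psi_q$. This follows as in (a), using the test cell and the unpinned spare cells of layer $j$. Dividing by $q$ gives the claim, since $m\sigma/q\le\varepsilon^2$.

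(c) Fix all counters except the counter $r$ of gap $i$, and again write $\Psi_r$. Let $\hat y_r$ consist of the views in $y$ of the unpinned cells. For a string $x$ of $|x|$ bits, put $\operatorname{def}(x\mid\cdot)=|x|\ln2-\mathbf H[x\mid\cdot]$. Define $\Delta_r=\operatorname{def}(\hat y_r\mid\Psi_r)\ge0$.

We first show that $\Delta_r\le d\sigma$ for all $r\le q$. Let $\mathcal C$ consist of all IDs and of all edge bits at environment cells and pinned cells. Let $\Pi'$ be the tuple of all local transcripts of the block. Then $\Psi_r$ is a function of $(\mathcal C,\Pi')$, and $\hat y_r$ is uniform given $\mathcal C$. Hence
$$\Delta_r\le\mathbf I[\hat y_r:\Pi'\mid\mathcal C].$$
The hubs contain $N$ disjoint symmetric copies of $W$, and each copy defines its own version of $\hat y_r$. These versions are independent given $\mathcal C$, and they have equal conditional mutual information with $\Pi'$. So $\Delta_r\le\mathbf H[\Pi']/N\le d\sigma$.

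Now let $y'$ be the two views of member $r+1$ of the family, so that $\hat y_r=(y',\hat y_{r+1})$. Exchanging this member with the test link gives
$$\begin{aligned}
\mathbf I[R:y\mid\Psi_r,y_i,y_j]&=\mathbf H[\hat y_{r+1}\mid\Psi_r,y']-\mathbf H[\hat y_{r+1}\mid\Psi_{r+1}]\\
&=\Delta_{r+1}-\Delta_r+\operatorname{def}(y'\mid\Psi_r).
\end{aligned}$$
By subadditivity of entropy and the symmetry of the unpinned members, the last term is at most $2\Delta_r/N$. The average over $r<q$ is therefore at most $d\sigma/q+2d\sigma/N=O(\varepsilon^2)$. ∎

We now define the effect of a single endpoint. Fix a layer $i$, a value of $\Psi$, and IDs $u$ and $v$. Draw $R_i$ from its law under $\mu$ conditioned on $\Psi$ and on $u_i=u$, and let $y_i^0$ be its view. The set $K_i^1(v)$ is determined by $(\Psi,R_i,v)$. Redraw the free bits from this set as in the forward experiment, and let $y_i^1$ be the new view.

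Let $P_i^{uv}$ be the conditional law of $y_i^1$ given $y_i^0$, and let $Q_i^{uv}$ be the conditional law of $y_i^0$ given $y_i^1$. Both kernels also depend on $\Psi$. Laws conditioned on null events are chosen arbitrarily. Neither kernel refers to the layer in which $v$ lies.

Let $\rho$ be the law of $(\Psi,y)$ under $\mu$.

**Lemma 7.** *Let $\mathcal L_i$ be the law of $(\Psi,u_i,u_j,y^0,y^1)$ in the forward experiment of gap $i$, where $j=i+1$.*

1. *For $i\le k$, $\mathcal L_i$ is $O(\varepsilon)$-close to the following law of $(\Psi,u,v,y^0,y^1)$. Draw $(\Psi,y^0)\sim\rho$ and independent uniform $u,v\in\mathcal U$. Obtain $y^1$ by independently applying $P_i^{uv}$ and $P_j^{vu}$ to the two test views.*
2. *For $i<k$, $\mathcal L_i$ is also $O(\varepsilon)$-close to the law obtained by drawing $(\Psi,y^1)\sim\rho$ and independent uniform $u,v$, and then obtaining $y^0$ from $Q_i^{uv}$ and $Q_j^{vu}$.*

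*Proof.* All approximations in this proof have error $O(\varepsilon)$. Write $\bar y^b=(y_i^b,y_j^b)$, and let $y_-$ denote the remaining views, which are common to $y^0$ and $y^1$. We apply Pinsker's inequality to the three parts of Lemma 6. Conditioning on a value of $\chi$ at most doubles a distance.

By (a), the law of $(\Psi,y,u_i,u_j)$ under $\mu$ is close to $\rho$ with two independent uniform IDs. For $i<k$, the same holds under $\mu_i$.

By (b), the law of $(\Psi,R_i,R_j)$ under $\mu$ is close to the law that makes the two records independent given $\Psi$. Under that law, given $\Psi$, $u_i=u$, and $u_j=v$, the pairs $(y_i^0,y_i^1)$ and $(y_j^0,y_j^1)$ are independent. They are also distributed as in the definition of the kernels. So $\bar y^1$ given $\bar y^0$ has law $P_i^{uv}\otimes P_j^{vu}$, and $\bar y^0$ given $\bar y^1$ has law $Q_i^{uv}\otimes Q_j^{vu}$.

The redrawing in either experiment uses only $(\Psi,R)$. By (c), the forward experiment is therefore close to one in which $y_-$ is generated last, from $(\Psi,\bar y^0)$ alone. Apply Lemma 10 with
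$$V=(\Psi,u_i,u_j,\bar y^0),\qquad V'=\bar y^1,\qquad V''=y_- .$$
Together with the consequence of (a), this gives part 1.

For $i<k$, part (c) likewise shows that the backward experiment is close to one in which $y_-$ is generated from $(\Psi,\bar y^1)$ alone. The two experiments are close by Lemmas 4 and 5. Hence the consequence of (b) also holds for the backward experiment. Applying Lemma 10 with $\bar y^0$ and $\bar y^1$ exchanged gives part 2. ∎

### 4.3 Proof of Theorem 3

For each $S\subseteq\{1,\dots,k\}$, we define a law $\Lambda_S$ in which every test cell $l$ has two views, $y_l^0$ and $y_l^1$. Draw $(\Psi,y)\sim\rho$ and independent uniform $u,v\in\mathcal U$. Odd layers use their kernels with superscript $uv$, and even layers use those with superscript $vu$. Independently for each $l$, proceed as follows.

- If $l\notin S$, put $y_l^0=y_l$ and generate $y_l^1$ with $P_l$.
- If $l\in S$, put $y_l^1=y_l$ and generate $y_l^0$ with $Q_l$.

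The outcome consists of $\Psi$, $u$, $v$, both views of every test cell, and the other views in $y$. For any set $S'$, let $y^{S'}$ be the tuple of views that uses $y_l^1$ for $l\in S'$ and $y_l^0$ for $l\notin S'$.

Suppose that $i<k$ and $i,i+1\notin S$, and let $S'=S\cup\{i,i+1\}$. Consider the tuple $(\Psi,u,v,y^S,y^{S'})$, with $u$ and $v$ exchanged if $i$ is even. Under $\Lambda_S$ it has the first law of Lemma 7, and under $\Lambda_{S'}$ it has the second. In both cases, the remaining variables are generated from this tuple by the same kernels. Lemmas 5 and 7 thus give two facts:

- $\Lambda_S$ and $\Lambda_{S'}$ are $O(\varepsilon)$-close.
- Under either law, $\operatorname{rel}(F(y^S),F(y^{S'}))$ has expectation $O(\varepsilon)$.

Define
$$e(S)=\mathbf E_{\Lambda_S}\big[\operatorname{rel}(F(y^\emptyset),F(y^S))\big].$$
Since $\operatorname{rel}$ is a metric bounded by 1, the two facts imply $|e(S)-e(S')|=O(\varepsilon)$.

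Start from $S=\emptyset$, where $e(S)=0$. Add the pairs $\{1,2\},\{3,4\},\dots,\{k-1,k\}$. Then remove the pairs $\{2,3\},\dots,\{k-2,k-1\}$. After these $k-1$ steps we have $S=\{1,k\}$. Hence $e(\{1,k\})=O(k\varepsilon)$, and $\Lambda_{\{1,k\}}$ is $O(k\varepsilon)$-close to $\Lambda_\emptyset$. It follows that
$$\mathbf E_{\Lambda_\emptyset}\big[\operatorname{rel}(F(y^\emptyset),F(y^{\{1,k\}}))\big]=O(k\varepsilon).$$

Because $k$ is even, layers $k$ and $1$ use the kernels $P_k^{vu}$ and $P_1^{uv}$. Part 1 of Lemma 7, applied to gap $k$, now gives $\phi_k=O(k\varepsilon)$. By Lemma 4, the laws of $\Gamma$ under $\mu$ and $\mu_k$ are $O(k\varepsilon)$-close. Since $\Gamma$ contains the IDs and $\Pi$, the theorem follows. ∎

## 5 Lower Bounds for Distributed Algorithms

We apply Theorem 3 to randomized algorithms by fixing their coins, with private coins indexed by ID, and then averaging. Throughout this section, $n$ is sufficiently large and $L=\lceil\log_2n\rceil$.

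### 5.1 Proof of Theorem 1

**Parameters.** Let $p=\lfloor D/20\rfloor\ge8$. Let $k$ be the least power of two greater than $4\tau/p$, so that $k=\Theta(\tau/D)$. Let $m$ be the largest integer with $16DkLm^{11}\le n$.

If $m<2$, then $k=\tilde\Omega(n/D)$ and the theorem holds. Otherwise $km^{11}=\tilde\Theta(n/D)$ and $\tau\le n$. Put
$$g=\frac{m^{12}}{k^3L^5}.$$
The theorem also holds in the following two cases.

- If $g<m^{11}$, then $m=\tilde O(k^3)$, and so $k^{34}=\tilde\Omega(n/D)$.
- If $M>pkg/L$, then $M/n=\tilde\Omega(m/k^3)$, and so $k^{34}(M/n)^{11}=\tilde\Omega(n/D)$.

We assume that neither case occurs and derive a contradiction.

**The network.** Take two paths of $pk$ anchors each, and close them into a ring with edges $e_1$ and $e_2$. For each power of two $\ell$ with $4\le\ell\le k$, split both paths into arcs of $\ell$ anchors. Attach to each arc an independent block with $\ell$ layers and parameter $m$, including its shortcut. This uses at most $2pk(1+8Lm^{11})\le n$ nodes. Attach the remaining nodes as leaves to one anchor. Call the result $G_0$, and let $G_b=G_0-e_b$ for $b=1,2$.

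The two ends of every arc are within three hops of each other. By the binary expansion of its position, every anchor reaches the first anchor of its length-$k$ arc within $4L$ hops. All three networks therefore have diameter at most $8p+8L+2\le D$.

Give the anchors fixed IDs, and let $\mathcal U$ be the rest of the ID range. Give the other nodes uniformly random distinct IDs from $\mathcal U$. A block has at most $n/(2D)$ nodes, and $|\mathcal U|\ge n^2/(2D^2)$. So independent IDs for one block are distinct with probability at least $1/2$.

We can thus view each block as sampled as in Section 3, conditioned on distinct IDs. Its host takes the first unused IDs in an independent random ordering of $\mathcal U$. We fix this ordering and the host's edges when applying Theorem 3.

**Few shortcuts are used.** Run the algorithm for $\tau$ rounds on one of the three networks. Apply Theorem 3 to a block with $\ell$ layers, using $B=\lceil\ell g\rceil$. The resulting distance is
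$$O\big(k\sqrt{kgL}/m^6\big)=O(L^{-2}).$$
Without the shortcut, no message passes directly between its endpoints. So the shortcut carries a message up to the cutoff with probability $O(L^{-2})$. By Markov's inequality, the budget is reached with probability at most $\mathbf E[M']/(\ell g)$, where $M'$ counts the messages with an endpoint in the block.

Call $\ell$ the *span* of this shortcut. Each message has an endpoint in at most one block, and the spans of all shortcuts sum to at most $2pkL$. Hence the shortcuts that carry a message have expected total span at most
$$M/g+O(pk/L)=o(pk). \tag{5}$$

**Spanning tree and MST.** Run the algorithm on $G_0$, $G_1$, and $G_2$ with unit weights and the same IDs and coins. By (5), the following holds with probability at least $1/4-o(1)$. All three outputs are correct, and the shortcuts used in at least one run have total span at most $pk/8$. Fix such an outcome, and let $H$ be $G_0$ without the other shortcuts.

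In the runs on $G_0$ and $G_b$, only the endpoints of $e_b$ start in different states, and all messages travel along $H$. By induction on the rounds, nodes more than $\tau$ hops from $e_b$ in $H$ give the same output in both runs.

A *segment* consists of a length-$k$ arc, everything attached to its anchors, and the ring edge to the first anchor of the next arc. Give each node the ring position of its anchor. For each segment there is a $b\in\{1,2\}$ such that all its positions are at ring distance at least $pk/2-k\ge3pk/8$ from $e_b$.

A shortcut changes the position by less than its span, and every other edge changes it by at most 1. So the segment is at least $pk/4>\tau$ hops from $e_b$ in $H$. Its outputs on $G_0$ and $G_b$ therefore agree.

In $G_b$, every path between the two end anchors of the segment stays inside the segment. The spanning tree of $G_b$ contains such a path, and hence so does the output on $G_0$. Over all segments, these paths form a cycle. This contradicts the correctness of the output on $G_0$.

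**Broadcast.** Let the source be an endpoint of $e_1$, and compare the runs on $G_0$ with source bits 0 and 1. By (5), there is an outcome in which both runs are correct and the used shortcuts have total span at most $pk/8$. As above, the endpoints of $e_2$ then give the same output in both runs, a contradiction. ∎

### 5.2 Proof of Theorem 2

Let $k$ be the least even integer greater than $3\alpha+1$. Attach one block to a path of $k$ anchors. Choose $m=\Theta((n/k)^{1/11})$ so that the block has at most $n/2$ nodes, and pad the network with leaves. The block's IDs are distinct with probability at least $1/2$, and we condition on this event. Let
$$B=\left\lceil\frac{m^{12}}{k^2L^2}\right\rceil=\tilde\Theta\big(n^{12/11}/\alpha^{34/11}\big).$$
Since $\alpha\le n^{1/35}$, we have $B\ge m^{11}$. The distance in Theorem 3 is $o(1)$.

For part 1, the distance between $a_1$ and $a_k$ is $k-1>3\alpha$ without the shortcut and 3 with it. An algorithm with $o(B)$ expected messages reaches the budget with probability $o(1)$. When it does not, the output of an anchor is determined by the IDs and $\Pi$. So this output cannot be correct with probability $3/4$ in both cases.

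For part 2, add a final round in which every spanner edge carries a message. Without the shortcut, its endpoints are at distance at least $k-1>\alpha$, so every $\alpha$-spanner contains it. If messages and spanner edges total $o(B)$ in expectation, then under $\mu_k$ the transcript contains a message between these endpoints with probability at least $3/4-o(1)$. Under $\mu$ this never happens, which contradicts Theorem 3. ∎

## 6 Future Work and Open Problems

The worst-case message complexity of time-optimal MST now lies between $\tilde\Omega(n^{1+1/22})$ and the $\tilde O(n^{3/2})$ of [GK18, GP18]. Each of the three steps of our proof loses a polynomial factor, as (1) shows.

**Open Problem 1.** What is the correct exponent for the message complexity of $\tilde O(D+\sqrt n)$-round MST algorithms?

Our refutation of singular optimality for MST needs networks of polynomial diameter.

**Open Problem 2.** For which diameters can an MST be computed in $\tilde O(D+\sqrt n)$ rounds with $\tilde O(n)$ messages?

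## Appendix A. Tools from Information Theory

**Lemma 8.** *Let $x\in\{0,1\}^s$ be uniform given $\mathcal C$. Let $A\subseteq\{0,1\}^s$ be determined by $(\mathcal C,\Pi)$, and suppose that $x\in A$ always. Let $n_j^b$ count the elements of $A$ that have $b$ in position $j$ and agree with $x$ in all later positions. Then, for some $j$,*
$$\mathbf E[\operatorname{rel}(n_j^0,n_j^1)]\le\sqrt{32\,\mathbf H[\Pi]/s}.$$

*Proof.* Put $p_j(b)=n_j^b/(n_j^0+n_j^1)$ and $\theta_j=|p_j(0)-p_j(1)|$. Then $\operatorname{rel}(n_j^0,n_j^1)\le2\theta_j$, and
$$g_j:=\sum_b\sqrt{p_j(b)/2}=\tfrac12\big(\sqrt{1+\theta_j}+\sqrt{1-\theta_j}\big)\le e^{-\theta_j^2/8}.$$
Define a law $\nu$ on $A$ by drawing positions $s,s-1,\dots,1$ in turn. Position $j$ takes value $b$ with probability $\sqrt{p_j(b)/2}/g_j$, where the counts refer to the positions already drawn. The product $\prod_jp_j(x_j)$ telescopes to $1/|A|$. Therefore
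$$2^s\nu(x)=\frac{\sqrt{2^s/|A|}}{\prod_jg_j}\ge\exp\Big(\sum_j\theta_j^2/8\Big).$$
Since $\nu$ is determined by $(\mathcal C,\Pi)$, Gibbs' inequality gives
$$\mathbf E[-\ln\nu(x)]\ge\mathbf H[x\mid\mathcal C,\Pi]\ge s\ln2-\mathbf H[\Pi].$$
Hence $\sum_j\mathbf E[\theta_j^2]\le8\,\mathbf H[\Pi]$. Averaging over $j$ and applying Jensen's inequality proves the claim. ∎

The next lemma is a form of the selection bias bound of [RZ16, XR17].

**Lemma 9.** *Given $\mathcal C$, let $x_1,\dots,x_s$ be drawn uniformly, with or without replacement, from a finite multiset determined by $\mathcal C$. Let $f$ be a $[0,1]$-valued function determined by $(\mathcal C,\Pi)$, with average $\bar f$ over the multiset. Then $Z=\frac1s\sum_jf(x_j)-\bar f$ satisfies $|\mathbf E[Z]|\le\sqrt{\mathbf H[\Pi]/(2s)}$.*

*Proof.* For a fixed function and either kind of sampling, $\mathbf E[e^{\lambda Z}]\le e^{\lambda^2/(8s)}$ for all real $\lambda$ [Hoe63]. Compare the true law with the law that makes the sample and $\Pi$ independent given $\mathcal C$. Their relative entropy is a conditional mutual information, so it is at most $\mathbf H[\Pi]$. The Donsker–Varadhan inequality gives $\lambda\mathbf E[Z]\le\mathbf H[\Pi]+\lambda^2/(8s)$. Optimizing over $\lambda$ of either sign proves the claim. ∎

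**Lemma 10.** *Suppose that $(V,V')$ is $\eta$-close to a law in which $V'$ is drawn from a kernel $\kappa(\cdot\mid V)$. Suppose also that $(V,V',V'')$ is $\eta$-close to a law in which $V''$ is independent of $V'$ given $V$. Then $(V,V',V'')$ is $6\eta$-close to the law that draws $(V,V'')$ from its true distribution and then draws $V'$ from $\kappa(\cdot\mid V)$.*

*Proof.* Let $\zeta(\cdot\mid V)$ be the kernel of $V''$ in the second hypothesis. In either approximating law, replacing the marginal by the true one costs at most another $\eta$. So consecutive laws in the sequence
$$\mathrm{Law}(V,V',V''),\qquad \mathrm{Law}(V,V')\,\zeta,\qquad \mathrm{Law}(V)\,\kappa\,\zeta,\qquad \mathrm{Law}(V,V'')\,\kappa$$
are $2\eta$-close. The last comparison follows from the first by marginalizing out $V'$. ∎
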